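# Certifying Partial Interventions in Additive Concept-based Models: Sharp Squared-Loss Bounds for Safety and Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models (CMs) let an overseer correct intermediate concepts, but correcting only some of them can make predictions worse. Existing remedies penalise sampled intervention paths and give no guarantee. We study *additive* CMs, which include hybrid models with linear heads. Holding the uncorrected prediction fixed, we ask how much full correction can help if the head must be *safe*, meaning that no fixed subset of the $k$ concepts increases expected loss. For squared loss, with no assumption on completeness or leakage, we show that one matrix inequality certifies all $2^k$ subsets. The best certified head solves a semidefinite program, and its benefit is within a factor $\kappa=2.4696\ldots$ of that of the best safe head. This constant is sharp, and no polynomial-time method improves on it unless P = NP. Monotonicity, the stronger requirement that each further correction helps, behaves very differently. It loses a factor $\Theta(\sqrt k)$ in the worst case, and its optimum is NP-hard to approximate within $k^{1/2-\varepsilon}$. The safety guarantee extends to smooth losses, including cross-entropy. For hybrid models with bounded residuals, it can be obtained from a finite sample with high probability.

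## 1 Introduction

Concept-based models (CMs) are intended for settings in which a person must be able to inspect and amend a model's reasoning. They predict human-understandable concepts, use them to predict a task label, and allow an overseer to overwrite the concepts that are wrong (Koh et al., 2020). Accurate CMs usually also pass information around the concepts, which is known as *leakage*. Since an overseer rarely checks every concept, such a model has to behave well under whichever subset is corrected.

Verghese et al. (2026) show that this cannot be taken for granted. They prove that exact localisation and approximate sufficiency, the conditions proposed for benign leakage by Espinosa Zarlenga (2026), allow arbitrarily large *intervention harm*. They also find that training at the fully corrected endpoint leaves harm at intermediate states. Their remedy is to ask for monotonicity, encouraged by a penalty $\mathcal L_{\rm mono}$ on sampled correction steps. It reduces harm considerably, although about half of their sampled paths on CUB still contain a harmful state. Lai et al. (2026) then observe that the penalty lowers harm largely by weakening the response to corrections and worsening the uncorrected prediction.

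This leaves the central question open. A model that ignores its overseer is harmless, so the aim must be to make corrections *as useful as possible* while *no* subset is harmful and the uncorrected prediction is preserved. Is there a checkable condition that achieves this, and is monotonicity the right way to get there?

We answer both questions for additive CMs, a class that contains the linear Hybrid CBMs trained by Verghese et al. (2026). As in their definition, harm is a change in expected loss under a fixed intervention set. Our first three contributions concern squared loss.

1. We give a semidefinite certificate that excludes harm on all subsets and costs a factor of at most $\kappa\approx2.47$ in benefit, relative to the best safe head.
2. We prove that $\kappa$ is sharp for this certificate, and optimal among all polynomial-time methods unless P = NP.
3. We show that monotonicity costs a factor $\Theta(\sqrt k)$ in the worst case and is NP-hard to optimise within $k^{1/2-\varepsilon}$. We also determine the worst-case cost of every intermediate requirement, up to constants.
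4. We extend the safety guarantee to smooth losses and, for Hybrid CBMs with bounded residuals, to finite samples.

## 2 Related Work

**Concept Interventions.** Hybrid CBMs (Mahinpei et al., 2021) and Concept Embedding Models (Espinosa Zarlenga et al., 2022) use leakage to remain accurate when the concepts are incomplete. The response of a CM to corrections can be improved by training with interventions (Espinosa Zarlenga et al., 2023), or by propagating a correction to other variables (Vandenhirtz et al., 2024; Marcou et al., 2026). To our knowledge, none of these methods comes with a guarantee over all intervention sets.

**Intervention Harm.** We take the definitions of harm and monotonicity from Verghese et al. (2026). Lai et al. (2026) fix the uncorrected prediction, write the response as a sum over concepts, and rescale its terms as an empirical control. We use that parametrisation to pose an optimisation problem and determine its approximability.

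**Semidefinite Certificates.** That our certificate implies safety is elementary, and resembles the contraction condition for parallel subspace correction (Xu, 1992). The substance lies in the converse. Its Gaussian rounding descends from the little Grothendieck inequality (Nesterov, 1998), which has been used to find diagonal rescalings (Tropp, 2009) and to design estimators (Chen et al., 2020). Our constraint is one-sided and has a different right-hand side for every subset, which leads to a different constant. The number $2/\kappa\approx0.81$ is known from the optimal grouping of a normal variable (Cox, 1957). Our hardness proof builds on the Smooth Label Cover method of Guruswami et al. (2012) and Briët et al. (2017).

## 3 Understanding Safe Interventions

### 3.1 Problem Setup

Let $X$ be the input, $C_1,\dots,C_k$ the concepts and $Y$ the label. An encoder produces scores $\hat c_i(X)$ and a residual representation $\mathbf z(X)$. Write $e_i=C_i-\hat c_i(X)$. A Hybrid CBM with a linear head outputs $F_\varnothing=\sum_i w_i\hat c_i+U\mathbf z\in\mathbb R^m$. Correcting the concepts in $S\subseteq[k]$ changes this output to

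$$F_S=F_\varnothing+h_S,\qquad h_S=\sum_{i\in S}h_i,\tag{1}$$

where $h_i=w_ie_i$.

**Additive Models.** An *additive model* consists of a prediction $F_\varnothing$ and finite-dimensional spaces $V_1,\dots,V_k$ of square-integrable $\mathbb R^m$-valued random variables. A *head* is a choice of $h_i\in V_i$, acting through (1).

Hybrid CBMs have $V_i=\{we_i:w\in\mathbb R^m\}$, and we call the model *scalar* if also $m=1$. Concept groups, and frozen concept embeddings with a linear head, are additive too. Leakage is what allows us to vary the head with $F_\varnothing$ fixed: for any weights, $m$ residual units can carry $F_\varnothing-\sum_iw_i\hat c_i$.

**Intervention Benefit.** Let $\mathcal R_S$ be the expected loss of $F_S$. The *benefit* of $S$ is $G(S)=\mathcal R_\varnothing-\mathcal R_S$, the negative of its intervention harm. Unless stated otherwise the loss is $|Y-F|^2$, which is the Brier score for one-hot labels, and $\mathcal R_\varnothing<\infty$. With $\langle u,v\rangle=\mathbb E[u^\top v]$, define

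$$r=Y-F_\varnothing,\qquad a_i=\langle r,h_i\rangle,\qquad \Gamma_{ij}=\langle h_i,h_j\rangle .$$

We call $r$ the *residual*, and write $a(S)=\sum_{i\in S}a_i$ and $A=a([k])$. Then

$$G(S)=2a(S)-\|h_S\|^2.\tag{2}$$

In computational statements, the input is the rational matrix of inner products among $r$ and bases of the $V_i$.

### 3.2 Safety, Monotonicity, and Certification

**Definition 1 (Safe and monotone heads).** For $\delta\in[0,1]$, a head is *$\delta$-monotone* if

$$G(T)\ge(1-\delta)\,G(S)\qquad\text{for all }S\subseteq T\subseteq[k].$$

It is *safe* if this holds with $\delta=1$, so that no intervention is harmful, and *monotone* if it holds with $\delta=0$. Let $B(\delta)$ be the supremum of the endpoint benefit $G([k])$ over $\delta$-monotone heads, and put $B_{\rm safe}=B(1)$ and $B_{\rm mono}=B(0)$.

Taking $S=\varnothing$ shows that every $\delta$-monotone head is safe. Attaining $B_{\rm safe}$ is the same as minimising the endpoint loss $\mathcal L_{\rm int}=\mathcal R_{[k]}$ subject to having no partial harm.

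**Definition 2 (Certified heads).** A head is *certified* if

$$\Gamma\preceq 2\operatorname{diag}(a_1,\dots,a_k).\tag{3}$$

Let $B_{\rm cert}$ be the largest endpoint benefit of a certified head.

Condition (3) bounds the overlap between corrections by their individual alignment with the model's error. It involves only single corrections and pairs of corrections, and one eigenvalue computation checks it.

### 3.3 One Matrix Inequality Suffices

Let $\phi$ and $Q$ be the standard normal density and upper tail, and set

$$\kappa=\min_{t\in\mathbb R}\frac{Q(t)}{\phi(t)^2}=2.4696\ldots$$

**Theorem 1 (Certified heads are safe and nearly optimal).** *Consider any additive model under squared loss.*

*(i) Every certified head is safe. A certified head attaining $B_{\rm cert}$, to any prescribed accuracy, can be found in polynomial time by semidefinite programming.*

*(ii) $B_{\rm cert}\le B_{\rm safe}\le\kappa\,B_{\rm cert}$.*

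*(iii) No smaller constant in (ii) holds for all scalar models.*

The proof is in Appendix A. The factor does not depend on the number of concepts, the number of classes, or the dependence among concept errors. To prove (ii), we draw a Gaussian vector from the dual solution of the program and correct the concepts that align with it. A head with benefit above $\kappa B_{\rm cert}$ would be harmed by one of these sets, or by one of a second family defined from the optimal certified prediction.

### 3.4 No Efficient Method Does Better

A different penalty, sampling scheme or certificate might be expected to close the remaining gap. In the worst case, none can do so efficiently.

**Theorem 2 (The factor $\kappa$ is computationally optimal).** *For every fixed $\kappa'<\kappa$, it is NP-hard to approximate $B_{\rm safe}$ within a factor $\kappa'$, already for scalar models under squared loss. In particular, unless P = NP, no polynomial-time algorithm always returns a safe head with endpoint benefit at least $B_{\rm safe}/\kappa'$.*

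The proof is in Appendix B.

## 4 The Price of Monotonicity

We now compare safety with monotonicity. A head with $\mathcal L_{\rm mono}=0$ is monotone, so the upper bounds on $B_{\rm mono}$ below apply to it.

**Theorem 3 (Monotonicity is costly and hard to optimise).** *Let $k\ge1$, $\delta\in[0,1]$ and $\theta=\max\{\sqrt\delta,1/\sqrt k\}$. Under squared loss:*

*(i) Every additive model satisfies $B(\delta)\ge\theta B_{\rm safe}/56$. This is achieved by rescaling the components of the optimal certified head.*

*(ii) Some scalar model with $k$ binary concepts and a binary label has $B_{\rm safe}\ge1/20$ and $B(\delta)\le6\theta$.*

*(iii) For every $\varepsilon>0$, it is NP-hard to approximate $B_{\rm mono}$ within a factor $k^{1/2-\varepsilon}$ for scalar models.*

*Statements (ii), with other absolute constants, and (iii) also hold for binary cross-entropy with Gaussian concepts.*

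The proof is in Appendix C. By (i), the exponent in (iii) is optimal.

The examples are well conditioned: the nonzero concept errors have a correlation matrix with eigenvalues in $[3/4,5/4]$. The difficulty is that each error is weakly correlated with many others. Monotonicity requires a single correction to outweigh all of its positive correlations. Safety only requires each set to outweigh the correlations inside it, and these largely cancel. The dependence on $k$ disappears as soon as a fixed fraction $\delta$ of the benefit already gained may be given back.

## 5 Eliminating Partial Intervention Harm in Practice

**Smooth Losses.** Suppose that the loss $\ell(F)$ of each example has a $2\beta$-Lipschitz gradient in $F$. Softmax cross-entropy satisfies this with $\beta=1/4$. Define the residual as $r=-\frac12\nabla\ell(F_\varnothing)$, and assume that it is square-integrable. Define $a_i$, the certificate and $B_{\rm cert}$ from this $r$ through (2) and (3).

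**Theorem 4 (Safety under smooth losses).** *If $h$ is an optimal certified head, then $h/\beta$ is safe for $\ell$ and has endpoint benefit at least $B_{\rm cert}/\beta$. Its safety needs only that $h$ is certified. Conversely, let $\mu>0$, and suppose that a safe head satisfies the curvature bound $G(S)\le2a(S)-\mu\|h_S\|^2$ for all $S$. Then its endpoint benefit is at most $\kappa B_{\rm cert}/\mu$.*

The first claim does not require convexity. It therefore applies to a multilayer head whose loss is smooth in the first layer of pre-activations, where corrections enter additively.

**Finite Samples.** Replacing the moments in (3) by confidence bounds gives exact safety in the population, with no additive error.

**Theorem 5 (Safety from data).** *Consider a Hybrid CBM with $|e_i|\le1$ and $|r|\le R$. Take $N$ i.i.d. examples, independent of the encoder and of $F_\varnothing$, and let $\zeta\in(0,1)$. There is a semidefinite program for which the following hold with probability at least $1-\zeta$.*

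*(i) Every feasible head is certified for the population, whatever the value of $N$.*

*(ii) If $\min_i\mathbb E e_i^2\ge\sigma^2$ and $N\ge\operatorname{poly}(k,R,1/\sigma,1/\varepsilon,\log(1/\zeta))$, then its optimal head has $2A-\|h_{[k]}\|^2\ge B_{\rm cert}-\varepsilon$.*

Both theorems are proved in Appendix D.

**Input-Dependent Policies.** Suppose that the overseer chooses $S$ from a finite-valued statistic of $X$, and that the head may depend on the same statistic. A head is harmless under all such policies exactly when it is safe conditionally on each value, since a policy may intervene on one value only. Endpoint benefits average over the values. Applying Theorem 1 to each value therefore gives the same factor $\kappa$ under squared loss.

## 6 Discussion and Conclusion

**A Criterion for Benign Leakage.** Sufficiency and localisation describe the information in a representation. Condition (3) describes how the head responds when that representation is edited. It places no limit on how much information is leaked, and it covers the intervention states that an evaluation on sampled paths never visits.

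**Limitations and Future Work.** Our results have four main limitations.

- They concern expected loss. They do not protect individual examples, or cover overseers whose choice of $S$ depends on the true concepts or label.
- For cross-entropy, safety needs no curvature bound but near-optimality does, and the ratio $\beta/\mu$ can be large for confident classifiers.
- Safety itself can be expensive for an additive head. If $r,u$ are orthonormal, $e_1=u+br$ and $e_2=u$ with $b\neq0$, then an unconstrained head has benefit $1$. Safety forces $h_2=0$ and leaves $b^2/(1+b^2)$. Heads that propagate corrections are outside our lower bounds.
- We have not evaluated the program empirically.

**Conclusion.** For additive CMs under squared loss, partial intervention harm can be removed in polynomial time without changing the uncorrected prediction. The resulting benefit is within a factor $\kappa$ of the best safe benefit, and this factor is optimal unless P = NP. Reaching safety through monotonicity can instead cost a factor of order $\sqrt k$.

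## A Proof of Theorem 1

We work in the finite-dimensional span of $r$ and the $V_i$. Throughout, $\xi$ denotes a standard normal variable.

### A.1 Preliminaries

**Lemma 1.** *If $h$ is safe, then every vector $g$ satisfies*

$$2\sum_i\big(\langle g,h_i\rangle-a_i\big)_+\le\|g\|^2.\tag{4}$$

*Proof.* Let $S$ index the positive terms. Then $2\langle g,h_S\rangle\le\|g\|^2+\|h_S\|^2\le\|g\|^2+2a(S)$. ∎

The derivative of $\log(Q/\phi^2)$ is $2t-\phi(t)/Q(t)$. It is strictly increasing, because the normal hazard rate has derivative in $(0,1)$. Its zero $\tau$ is the minimiser in the definition of $\kappa$, and evaluating the derivative at $0.61$ and $0.62$ shows that $\tau$ lies between them. Put $s=1/\tau$ and $q=Q(\tau)$. Then

$$s\phi(\tau)=2q,\qquad s^2/q=4\kappa,\qquad 10/9<s^2<25/9 .$$

Define $c=(s^2-10/9)/(4s\sqrt{2\pi})$. The bounds on $\tau$ give $q>0.2676$, $\phi(\tau)<0.3313$ and $c<0.096$. Hence

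$$\frac{1/9+2c/3}{q}+\frac{16}9<2.433<\frac q{\phi(\tau)^2}=\kappa.\tag{5}$$

For $\sigma,t>0$, the inequality $\phi\le\sqrt{Q/\kappa}$ also gives

$$\mathbb E(\sigma\xi-t)_+=\sigma\phi(t/\sigma)-tQ(t/\sigma)\le\frac{\sigma^2}{4\kappa t}.\tag{6}$$

**Lemma 2.** *If $x\in\mathbb R$, $\sigma\ge0$ and $\sigma^2\ge s^2(1+x)$, then*

$$\mathbb E\Big(\frac x3+\sigma\xi-1\Big)_++c\int_0^\infty\frac{t\,(x-t)_+}{(1+t)^{5/2}}\,dt\ \ge\ q\Big(1+\frac{4x}3\Big).$$

*Proof.* For $x\le-1$ the right side is negative. For $x>-1$ we may take $\sigma=\sigma(x)=s\sqrt{1+x}$, since the expectation is nondecreasing in $\sigma$. Call this expectation $f(x)$ and put $y=(1-x/3)/\sigma$. Then

$$f=\sigma\big(\phi(y)-yQ(y)\big),\qquad f'=\tfrac13Q(y)+\sigma'\phi(y),$$

so $f(0)=q$ and $f'(0)=4q/3$. Differentiating again,

$$f''=\frac{\phi(y)}\sigma\Big[\sigma\sigma''+\big(\tfrac13+y\sigma'\big)^2\Big]=\frac{\phi(y)}{4s(1+x)^{5/2}}\Big[\frac{(5+x)^2}9-s^2(1+x)\Big].$$

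The last bracket equals $(25/9-s^2)-(s^2-10/9)x+x^2/9$, which is at least $-(s^2-10/9)x$. Thus $f''\ge0$ on $(-1,0]$, and $f''(x)\ge-cx(1+x)^{-5/2}$ for $x>0$. Taylor's formula at $0$ with integral remainder gives the claim. ∎

### A.2 The Semidefinite Program

Applying (3) to the indicator vector of $S$ gives $\|h_S\|^2\le2a(S)$. Hence certified heads are safe, and $B_{\rm cert}\le B_{\rm safe}$.

We claim that the certified heads are exactly those of the form $h_i=T_ir$, where

$$T_i\succeq0,\qquad \operatorname{range}(T_i)\subseteq V_i,\qquad \sum_iT_i\preceq2I.\tag{7}$$

In both descriptions $a_i\ge0$, and $a_i=0$ forces $h_i=0$, so we omit such indices. Condition (3) says that the Gram matrix of the vectors $h_i/\sqrt{a_i}$ is at most $2I$. Equivalently,

$$\sum_i\frac{h_i\otimes h_i}{a_i}\preceq2I.$$

Given a certified head, we can therefore take $T_i=h_i\otimes h_i/a_i$. Conversely, given (7), the Cauchy–Schwarz inequality gives $\langle g,T_ir\rangle^2\le\langle g,T_ig\rangle a_i$. So $h_i\otimes h_i/a_i\preceq T_i$, and the head is certified.

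Consequently, $B_{\rm cert}$ is the maximum of $2\langle r,v\rangle-\|v\|^2$ over (7), where $v=\sum_iT_ir$. A Schur complement turns this into a semidefinite program. The set (7) is compact, and taking each $T_i$ to be $1/k$ times the projection onto $V_i$ gives a strictly feasible point. Standard algorithms therefore return a feasible point within any prescribed accuracy in polynomial time. This proves (i).

### A.3 The Upper Bound

Let $v$ come from an optimal solution. By first-order optimality, the same solution maximises the linear function $\sum_i\langle r-v,T_ir\rangle$ over (7). Strong duality provides an operator $M\succeq0$ with

$$2\operatorname{tr}M=\langle r-v,v\rangle,\qquad \langle u,Mu\rangle\ge\langle r-v,u\rangle\langle r,u\rangle\quad\text{for all }i\text{ and }u\in V_i.$$

In particular,

$$B_{\rm cert}=4\operatorname{tr}M+\|v\|^2.\tag{8}$$

Now let $h$ be any safe head. Since $\|h_i\|^2\le2a_i$, we may omit the indices with $a_i=0$ and assume $a_i>0$. Put $x_i=-\langle v,h_i\rangle/a_i$, so that $\langle h_i,Mh_i\rangle\ge a_i^2(1+x_i)$.

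We apply Lemma 1 twice. First take $g=sg_0-v/3$ with $g_0\sim\mathcal N(0,M)$. Then $\langle g,h_i\rangle/a_i$ is normal, with mean $x_i/3$ and variance $\sigma_i^2\ge s^2(1+x_i)$. Taking expectations in (4) gives

$$2\sum_ia_i\,\mathbb E\Big(\frac{x_i}3+\sigma_i\xi-1\Big)_+\le s^2\operatorname{tr}M+\frac{\|v\|^2}9.\tag{9}$$

Next take $g=-v/t$ with $t>0$, and multiply (4) by $t^2$:

$$2\sum_ia_i\,t\,(x_i-t)_+\le\|v\|^2.\tag{10}$$

Integrate (10) against $c(1+t)^{-5/2}\,dt$, which has total mass $2c/3$, and add (9). By Lemma 2 and the identity $\sum_ia_ix_i=-\langle v,h_{[k]}\rangle$,

$$2A-\frac83\langle v,h_{[k]}\rangle\le4\kappa\operatorname{tr}M+\frac{1/9+2c/3}q\,\|v\|^2 .$$

Finally, $\frac83\langle v,h_{[k]}\rangle\le\|h_{[k]}\|^2+\frac{16}9\|v\|^2$. With (5) and (8), this yields

$$G([k])=2A-\|h_{[k]}\|^2\le\kappa\big(4\operatorname{tr}M+\|v\|^2\big)=\kappa B_{\rm cert},$$

which proves (ii).

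### A.4 Sharpness

Any Euclidean vectors $r,e_1,\dots,e_k$ arise, up to a common scale, from a scalar model with binary concepts and label. To see this, represent them as $[-1,1]$-valued functions of an input $X$ that is uniform on a finite set. Then put

$$C_i=\mathbf 1\{e_i>0\},\qquad \hat c_i=C_i-e_i,\qquad Y=\mathbf 1\{r>0\},\qquad F_\varnothing=Y-r.$$

Scaling does not affect ratios of benefits, so here and in Appendix B it suffices to construct vectors.

Fix a small $\varepsilon>0$. Take $d$ so large that the shell $(1-\varepsilon)d\le|u|^2\le2d$ in $\mathbb R^d$ has standard Gaussian measure at least $1-\varepsilon$. Partition the shell into finitely many cells, with measures $p_i>0$ and conditional means $u_i$. If the cells are small, then $|u_i|^2\ge(1-2\varepsilon)d$. By symmetry, $\sum_ip_iu_i=0$.

For a unit vector $g$ and $t>0$, (6) gives $\sum_{i\in S}p_i\langle g,u_i\rangle\le tp(S)+1/(4\kappa t)$. Optimising over $t$ and $g$,

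$$\Big|\sum_{i\in S}p_iu_i\Big|^2\le p(S)/\kappa .$$

Let $r$ be a unit vector orthogonal to $\mathbb R^d$, and let $e_i=u_i+br$ with $b>0$. The head $h_i=wp_ie_i$ with $w=2b/(1/\kappa+b^2)$ satisfies

$$\|h_S\|^2\le w^2p(S)(1/\kappa+b^2)=2a(S),$$

so it is safe. Its benefit is $2A-A^2\ge4\kappa b^2(1-\varepsilon)-O(b^4)$.

For a certified head $h_i=w_ie_i$ we have $a_i=bw_i$. The Gram matrix of the vectors $w_iu_i/\sqrt{a_i}$, over indices with $a_i>0$, is at most $2I$ and has rank at most $d$. Its trace $\sum_ia_i|u_i|^2/b^2$ is therefore at most $2d$. The benefit of the head is thus at most $2A\le4b^2/(1-2\varepsilon)$. Letting $b\to0$ and then $\varepsilon\to0$ proves (iii). ∎

## B Proof of Theorem 2

### B.1 Two Tools

A Label Cover instance is a regular graph with a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labelling of the vertices by $[n]$ satisfies an edge if the labels of its endpoints have the same image. We use the following theorem of Guruswami et al. (2012), in the form stated by Briët et al. (2017).

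*For all $\zeta,\gamma>0$ there are constants $n,n'$ and $t_0$, with $t_0$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances (YES) from those in which every labelling satisfies less than a $\zeta$ fraction of the edges (NO). This holds for instances with three further properties:*

- *every fibre of every $\pi_{ev}$ has size at most $t_0$;*
- *at each vertex, two distinct labels have the same image on at most a $\gamma$ fraction of the incident edges;*
- *every vertex set of density $\nu$ spans at least a $\nu^2/2$ fraction of the edges.*

Let $H$ be the space of families $(g_v)$, with $g_v\in\mathbb R^n$, such that

$$\sum_{l\in\pi_{eu}^{-1}(j)}g_u(l)=\sum_{l\in\pi_{ev}^{-1}(j)}g_v(l)\qquad\text{for every edge }e=uv\text{ and }j\in[n'].$$

The next lemma is the decoding argument of those papers, which we include for completeness.

**Lemma 3.** *Given $L,\alpha,\nu>0$, one can choose $\zeta,\gamma$ so that the following holds in every NO instance. For each $g\in H$, the vertices with $|g_v|_2\le L$ and $|g_v|_\infty\ge\alpha$ have density less than $\nu$.*

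*Proof.* Take $\zeta=\frac{\nu^2}4\big(\frac{\alpha^2}{4L^2}\big)^2$, and then $\gamma=\frac{\nu^2}4\big(\frac{\alpha^2}{16t_0^2L^2}\big)^2$. Suppose that these vertices have density at least $\nu$. For each of them, the set $I_v=\{l:|g_v(l)|\ge\alpha/(4t_0)\}$ has size at most $16t_0^2L^2/\alpha^2$. By a union bound, at least a $\nu^2/4$ fraction of the edges join two such vertices $u,v$ and have maps that are injective on $I_u$ and $I_v$.

On such an edge, the fibre containing a largest coordinate of $g_u$ has a sum of magnitude at least $3\alpha/4$. The matching fibre at $v$ must then contain a coordinate of magnitude at least $\alpha/2$. Label each of these vertices by a uniformly random coordinate of magnitude at least $\alpha/2$. There are at most $4L^2/\alpha^2$ choices, so in expectation at least a $\zeta$ fraction of the edges is satisfied. This is a contradiction. ∎

The second tool is the Berry–Esseen theorem in Wasserstein distance (Chen et al., 2011). If $W_l$ are independent centred variables with total variance $\sigma^2>0$, and $f$ is 1-Lipschitz, then

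$$\Big|\mathbb Ef\Big(\sum_lW_l\Big)-\mathbb Ef(\sigma\xi)\Big|\le \frac{K_0}{\sigma^{2}}\sum_l\mathbb E|W_l|^3$$

for an absolute constant $K_0$. If all $|W_l|\le\omega$, the right side is at most $K_0\omega$.

### B.2 The Reduction

Fix a large integer $d$, and put $\varepsilon=1/d$ and $\omega=\varepsilon^3$. All implied constants below are absolute. Choose $\zeta,\gamma$ by Lemma 3, with $L=1/\omega$, $\alpha=\omega/(2\sqrt d)$ and $\nu=\omega^2/d$.

For $g=(g^1,\dots,g^d)\in H^d$, let $|g_v|^2=\sum_j|g_v^j|_2^2$ and $\|g\|^2=\mathbb E_v|g_v|^2$, with $v$ uniform. There is one concept $i=(v,x)$ for each vertex $v$ and each $x\in[d]^n$. Define $u_i\in H^d$ by

$$\langle g,u_{v,x}\rangle=\sqrt d\,\sum_{l=1}^n\Big(g_v^{x_l}(l)-\frac1d\sum_{j=1}^dg_v^j(l)\Big)\qquad\text{for all }g\in H^d.\tag{11}$$

For uniform $x$, the terms of (11) are independent and centred, with total variance at most $|g_v|^2$. In particular, $\sum_iu_i=0$.

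Let $r$ be a unit vector orthogonal to $H^d$, and put $e_i=u_i+\varepsilon r$. Since $H$ is defined by rational equations, all inner products are rational and computable in polynomial time.

**YES instances have small safe benefit.** Let $\lambda$ be a satisfying labelling. Let $g^{(j)}\in H^d$ have as its $j$-th component the indicator vectors of the labels $\lambda(v)$, with all other components zero. It is a unit vector, and $\langle g^{(j)},u_{v,x}\rangle=\sqrt d\,(1-\varepsilon)$ whenever $x_{\lambda(v)}=j$.

A safe head $h_i=w_ie_i$ has $a_i=\varepsilon w_i\ge0$. Apply (4) to

$$g=\frac{2\varepsilon}{\sqrt d\,(1-\varepsilon)}\,g^{(j)}.$$

Each concept with $x_{\lambda(v)}=j$ contributes $a_i$ to the sum, and every concept satisfies this for exactly one $j$. Summing over $j$ gives $2A\le4\varepsilon^2/(1-\varepsilon)^2$. Since $G([k])\le2A$,

$$B_{\rm safe}\le4\varepsilon^2\big(1+O(\varepsilon)\big).\tag{12}$$

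**NO instances admit an almost safe head.** Let $g\in H^d$ be a unit vector. Call $v$ *bad* if $|g_v|>L$, or if some coordinate of $g_v$ has magnitude at least $\alpha$. By Markov's inequality, and Lemma 3 applied to each $g^j$, the bad vertices have density at most $2\omega^2$.

Fix $t>0$. By Cauchy–Schwarz, the bad vertices contribute at most $\sqrt2\,\omega$ to $\mathbb E_i(\langle g,u_i\rangle-t)_+$. At every other vertex the terms of (11) are bounded by $\omega$. The Berry–Esseen bound and (6) therefore give

$$\mathbb E_i\big(\langle g,u_i\rangle-t\big)_+\le\frac1{4\kappa t}+O(\omega).$$

For a set $S$ of density $p=|S|/k$, it follows that $k^{-1}\sum_{i\in S}\langle g,u_i\rangle\le tp+1/(4\kappa t)+O(\omega)$. Optimising over $t$ and $g$,

$$\Big\|\frac1k\sum_{i\in S}u_i\Big\|^2\le\frac p\kappa+O(\omega).$$

Take $h_i=we_i/k$ with $w=2\kappa\varepsilon(1-3\varepsilon)$. Then $a(S)=w\varepsilon p$ and $A=w\varepsilon$, and every $S$ satisfies

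$$\|h_S\|^2\le w^2\Big(\frac p\kappa+\varepsilon^2p+O(\omega)\Big)\le2(1-2\varepsilon)\,a(S)+O(\omega)A.\tag{13}$$

**Pruning makes the head exactly safe.** While some set $S$ of remaining concepts has $\|h_S\|^2>2a(S)$, remove it. Let $S_1,S_2,\dots$ be the removed sets and $D$ their union. Setting the components in $D$ to zero gives a safe head.

To bound $a(D)$, let $T$ be the union of a random subfamily that contains each $S_j$ independently with probability $\varepsilon$. Then

$$\mathbb E\|h_T\|^2=\varepsilon(1-\varepsilon)\sum_j\|h_{S_j}\|^2+\varepsilon^2\|h_D\|^2\ge2\varepsilon(1-\varepsilon)\,a(D).$$

By (13), the left side is at most $2\varepsilon(1-2\varepsilon)a(D)+O(\omega)A$. Hence $a(D)=O(\omega/\varepsilon^2)A=O(\varepsilon)A$, and (13) then gives $\|h_D\|^2=O(\varepsilon)A$. Also $h_{[k]}=Ar$ with $A=O(\varepsilon^2)$. The pruned head therefore shows that

$$B_{\rm safe}\ge2\big(A-a(D)\big)-\|h_{[k]}-h_D\|^2\ge4\kappa\varepsilon^2\big(1-O(\varepsilon)\big).\tag{14}$$

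For large $d$, the ratio of (14) to (12) exceeds $\kappa'$, which proves the hardness claim. The endpoint benefit of a given head can be computed from (2), so the second claim follows. ∎

## C Proof of Theorem 3

### C.1 Rescaling the Certified Head

Let $h$ be an optimal certified head, so that $A\ge B_{\rm cert}/2$. For $0\le t\le1/2$, let $G$ be the benefit of $th$, while $a$ still refers to $h$. Using $\|h_S\|^2\le2a(S)$, we obtain, for disjoint $S$ and $D$,

$$G(S)\ge t\,a(S),\qquad G(S\cup D)-G(S)\ge t\,a(D)-4t^2\sqrt{a(S)\,a(D)}.\tag{15}$$

The last expression is at least $-4t^3a(S)\ge-4t^2G(S)$. So $t=\sqrt\delta/2$ gives a $\delta$-monotone head with benefit at least $\sqrt\delta\,B_{\rm cert}/4$.

Alternatively, first set to zero every component with $a_i<A/(2k)$. This preserves (3), and the remaining $a_i$ sum to at least $A/2$. Take $t=1/(4\sqrt{2k})$. If $D$ contains a remaining concept, then

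$$4t\sqrt{a(S)}\le\sqrt{A/(2k)}\le\sqrt{a(D)}.$$

By (15) this head is monotone, and its benefit is at least $tA/2\ge B_{\rm cert}/(16\sqrt{2k})$. Since $16\sqrt2\,\kappa<56$, Theorem 1 gives (i).

### C.2 Models from Signed Graphs

Take a graph on $n$ vertices with independence number $\alpha$. Let $J$ be its adjacency matrix with a sign attached to each edge, and suppose that $\|J\|\le\rho$, where $\rho\ge1$. Put $\gamma=1/(4\rho)$ and choose $0<b\le1/(4\sqrt n)$. We construct a scalar model with

$$\langle r,e_i\rangle=b,\qquad \big(\langle e_i,e_j\rangle\big)_{ij}=I+\gamma J.\tag{16}$$

Let $\xi_0,\dots,\xi_n$ be jointly Gaussian and centred, with unit variances. For distinct $i,j\ge1$, let $\xi_0$ and $\xi_i$ have correlation $\sin(\pi b/2)$, and let $\xi_i$ and $\xi_j$ have correlation $\sin(\pi\gamma/2)J_{ij}$. This is a valid correlation matrix, because its off-diagonal part has norm at most $\frac\pi2(b\sqrt n+\gamma\rho)<1$.

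Take a constant input, $Y=\operatorname{sign}\xi_0$, $F_\varnothing=0$, $C_i=\mathbf 1\{\xi_i>0\}$ and $\hat c_i=1/2$. Rescale the errors to $e_i=\operatorname{sign}\xi_i$, which leaves the $V_i$ unchanged. The arcsine formula for Gaussian signs gives (16).

Let $h_i=w_ie_i$ be $\delta$-monotone. Safety on singletons gives $w_i\ge0$. Put $W=\sum_iw_i$ and $S_i=\{j:J_{ij}=1\}$. Since $G(S_i)\le2bW$, comparing $S_i$ with $S_i\cup\{i\}$ gives

$$\Delta_i:=w_i^2+2\gamma w_i\sum_{j\in S_i}w_j\le2bw_i+2\delta bW.\tag{17}$$

Write $|J|$ for the unsigned adjacency matrix. The theorem of Motzkin and Straus (1965) states that $w^\top(I+|J|)w\ge W^2/\alpha$ for all $w\ge0$. As $I+\gamma J\succeq\frac34I\succeq\gamma I$,

$$\sum_i\Delta_i=w^\top(I+\gamma J)w+\gamma\,w^\top|J|w\ge\gamma W^2/\alpha .$$

Summing (17) over $i$ now gives $W\le2b(1+\delta n)\alpha/\gamma$. Since $G([n])\le2bW$,

$$B(\delta)\le16\rho\,\alpha\,b^2(1+\delta n).\tag{18}$$

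**Proof of (ii).** Let $n$ be the largest power of two not exceeding $\theta^{-2}$, so that $n\le k$ and $\delta n\le1$. The other $k-n$ concepts are predicted perfectly. Let $J$ be the symmetric Sylvester–Hadamard matrix with its diagonal set to zero. Then $\alpha=1$, and we may take $\rho=2\sqrt n$ and $b=1/(4\sqrt n)$. By (18), $B(\delta)\le4/\sqrt n\le6\theta$.

On the other hand, $I+\gamma J\preceq\frac54I$. The weights $w_i=4b/5$ therefore give $G(S)\ge\frac45b^2|S|$ for all $S\subseteq[n]$. Hence $B_{\rm safe}\ge1/20$.

**Proof of (iii).** Given a graph and a fixed integer $p$, sign its edges independently at random. Then $\mathbb E\operatorname{tr}J^{2p}$ counts the closed walks of length $2p$ that use each edge an even number of times. Such a walk visits at most $p+1$ vertices, so the count is at most $(p+1)^{2p}n^{p+1}$.

Conditional expectations of this trace can be computed in polynomial time by listing the walks. Fixing the signs one at a time thus gives, deterministically, a signing with

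$$\|J\|\le\rho:=\big\lceil(p+1)\,n^{1/2+1/(2p)}\big\rceil .$$

Take $k=n$ and $b=1/(4n)$. The head with weight $b$ on a maximum independent set, and zero elsewhere, is monotone. With (18), this gives

$$\alpha b^2\le B_{\rm mono}\le16\rho\,\alpha b^2 .$$

For $p\ge1/\varepsilon$, approximating $B_{\rm mono}$ within $n^{1/2-\varepsilon}$ would approximate $\alpha$ within $O(n^{1-\varepsilon/2})$. For every $\varepsilon'>0$, approximating $\alpha$ within $n^{1-\varepsilon'}$ is NP-hard (Zuckerman, 2007). This proves (iii).

### C.3 Cross-Entropy

Let the concepts be centred Gaussians with covariance $I+\gamma J$, and let $\hat c_i=0$. Let $Y=\operatorname{sign}\xi_0$, where $\xi_0$ is standard normal, jointly Gaussian with the concepts, and has covariance $b\sqrt{\pi/2}$ with each of them. The joint covariance is valid as before, and $\mathbb E[Ye_i]=b$. With $F_\varnothing=0$ and loss $\log(1+e^{-YF})$,

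$$G(S)=\frac b2\sum_{i\in S}w_i-\psi\big(\|h_S\|^2\big),\qquad \psi(x)=\mathbb E\log\cosh\big(\sqrt x\,\xi/2\big).$$

The derivative $\psi'(x)=\frac18\mathbb E\operatorname{sech}^2(\sqrt x\,\xi/2)$ is positive, decreasing and at most $1/8$. So the weights $w_i=b$ give a safe head with benefit at least $nb^2/3$. Weight $2b$ on a maximum independent set gives a monotone head with benefit at least $\alpha b^2/2$.

Now take any $\delta$-monotone head. Again $w_i\ge0$. For $x=\|h_S\|^2$, safety and the inequality $\log\cosh u\ge|u|-\log2$ give

$$\sqrt{x/(2\pi)}-\log2\le\psi(x)\le\frac b2\sum_{i\in S}w_i\le\frac18\sqrt{4x/3},$$

so $x\le8$. Comparing $S_i$ with $S_i\cup\{i\}$ therefore yields $\psi'(8)\Delta_i\le(bw_i+\delta bW)/2$. This is (17) up to an absolute constant, so (18) also holds up to an absolute constant. The proofs of (ii) and (iii) then apply as before. ∎

## D Proofs of Theorems 4 and 5

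### D.1 Smooth Losses

By smoothness, $\ell(F_\varnothing+u)\le\ell(F_\varnothing)-2r^\top u+\beta|u|^2$. The benefit of $h/\beta$ on $S$ is therefore at least $(2a(S)-\|h_S\|^2)/\beta$. This is nonnegative when $h$ is certified, and equals $B_{\rm cert}/\beta$ at the endpoint when $h$ is optimal.

If a safe head $h$ satisfies the curvature bound, then $\mu h$ is safe for the quadratic benefit (2). Its quadratic endpoint benefit is at least $\mu G([k])$. The proof of Theorem 1(ii) holds for any vector $r$, and gives $\mu G([k])\le\kappa B_{\rm cert}$. ∎

### D.2 Finite Samples

Let $b_i=\mathbb E[re_i]$ and $\Sigma_{ij}=\mathbb E[e_ie_j]$, with empirical versions $\hat b_i$ and $\hat\Sigma$. Put

$$L=\log(4k^2/\zeta),\qquad\lambda=k\sqrt{2L/N},\qquad\nu=R\big(1+\sqrt{2L}\big)/\sqrt N .$$

By the inequalities of Hoeffding and McDiarmid, with probability at least $1-\zeta$ we have $\|\hat\Sigma-\Sigma\|\le\lambda$ and $|\hat b_i-b_i|\le\nu$ for all $i$. We work on this event. Define

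$$\tilde a_i=\hat b_i^\top w_i-\nu|w_i|,\qquad\tilde\Gamma_{ij}=(\hat\Sigma+\lambda I)_{ij}\,w_i^\top w_j .$$

The program maximises $2\sum_i\tilde a_i-\sum_{i,j}\tilde\Gamma_{ij}$ subject to $\tilde\Gamma\preceq2\operatorname{diag}(\tilde a)$. Schur complements make it a semidefinite program.

We have $a_i-2\nu|w_i|\le\tilde a_i\le a_i$, and the Schur product theorem gives

$$\Gamma\preceq\tilde\Gamma\preceq\Gamma+2\lambda\operatorname{diag}(|w_i|^2).$$

Thus every feasible head is certified, and its objective value is at most $2A-\|h_{[k]}\|^2$. This proves (i).

For (ii), fix $t\in(0,1/7)$ and suppose that $\lambda\le t\sigma^2/2$. Let $h_i=w_ie_i$ be an optimal certified head for the population. Shrinking it preserves (3) and cannot improve it. Hence $\|h_{[k]}\|^2\le A$, and so $A\le B_{\rm cert}\le R^2$.

Condition (3) gives $\sigma^2|w_i|^2\le2a_i$. The set $D=\{i:2\nu|w_i|>ta_i\}$ therefore satisfies

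$$a(D)\le\frac{8k\nu^2}{t^2\sigma^2}.$$

On its complement $K$, we have $\tilde a_i\ge(1-t)a_i$ and $\tilde\Gamma\preceq\Gamma+2t\operatorname{diag}(a)$. Restrict the head to $K$ and multiply it by $t'=(1-t)/(1+t)$. The result is feasible, with objective value at least $t'\big(2a(K)-\|h_K\|^2-4tA\big)$. Moreover,

$$2a(K)-\|h_K\|^2\ge B_{\rm cert}-2a(D)-4\sqrt{A\,a(D)}\ge B_{\rm cert}-tA-\frac{6a(D)}t .$$

The optimum of the program is therefore at least

$$(1-7t)\,B_{\rm cert}-\frac{48k\nu^2}{t^3\sigma^2}.$$

Taking $t=\min\{1/8,\varepsilon/(14R^2)\}$, and then $N$ polynomially large, proves (ii). ∎
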